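\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{$\Sigma\Delta$ quantization for compressed sensing\\ with samples taken in time order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Existing guarantees for $\Sigma\Delta$ quantization of partial Fourier or circulant measurements assume that the samples are shuffled or multiplied by random signs. We treat randomly timed samples that enter the quantizer unmodified and in time order, possibly with a prescribed minimal spacing. For a stable scheme of order $r$, weighted $\ell_1$ minimization recovers all $s$-sparse vectors from $m$ Fourier samples at the Gaussian rate $(m/s)^{-r+1/2}$, up to logarithmic factors. Time order nevertheless has a cost: for the greedy scheme, the usual unweighted decoder attains exactly half of this exponent. More generally, we determine, up to logarithmic factors and over all decoders, the trade-off between quantization error and stability under deviations from sparsity. For random convolutions there is no such loss. The upper bounds rest on a restricted isometry property for the low-pass filtered Fourier matrix with rescaled columns.
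\end{abstract}

\section{Introduction}

\subsection{Compressed sensing}

A basic problem of compressed sensing \cite{CRT,Donoho} is to recover a trigonometric polynomial
\[
f_x(t)=\sum_{k\in\Z_N}x_k\varphi_k(t),\qquad \varphi_k(t)=e^{2\pi\ii kt/N},
\]
from $m\ll N$ samples, when $x\in\C^N$ is $s$-sparse, that is, has at most $s$ nonzero entries. The standard tool is the restricted isometry property (RIP). A matrix $A$ has the RIP of order $s$ with constant $\delta$ if $\big|\|Az\|_2^2-\|z\|_2^2\big|\le\delta\|z\|_2^2$ for all $s$-sparse $z$. Normalized random row submatrices of the Fourier matrix have this property once $m/s$ exceeds a power of $\log N$ \cite{RV,HR}, and so do partial random circulant matrices \cite{KMR}.

The RIP does not depend on the order of the rows. A sampling device, however, produces them in one particular order, and it may need some time between two samples. We use the following model.

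\begin{definition}\label{def:model}
Let $m\ge1$ and $d\ge0$ be integers with $m(d+1)\le N/4$. Draw integers
\[
1\le t_1<t_2<\dots<t_m\le N
\]
uniformly among all such sequences with $t_{i+1}-t_i>d$ for every $i$. The \emph{time-ordered Fourier matrix} is $\Phi=(\varphi_k(t_i))_{i,k}\in\C^{m\times N}$.
\end{definition}

For $d=0$ this is the usual partial random Fourier matrix, with its rows left in their natural order. For $d$ of order $N/m$, even the shortest gap is comparable to the average gap, so the device never operates faster than a constant times its average rate.

\subsection{Quantization}

A stable $\Sigma\Delta$ scheme of order $r$ reads measurements $y_1,y_2,\dots$ one at a time and outputs symbols $q_1,q_2,\dots$ from a discrete alphabet such that
\begin{equation}\label{stable}
\|D^{-r}(y-q)\|_\infty\le\gamma .
\end{equation}
Here $D$ is the first order difference matrix and $\gamma$ does not depend on $m$. Such schemes exist for every $r$, even for one-bit alphabets \cite{DD,Gunturk,DGK}.

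G\"unt\"urk et al.\ \cite{GLPSY} showed that $\Sigma\Delta$ quantization of Gaussian compressed sensing measurements gives polynomial error decay, and Krahmer, Saab and Y{\i}lmaz \cite{KSY} treated subgaussian matrices. Feng and Krahmer \cite{FK} reduced these results to the RIP of a low-frequency projection of the measurement matrix. They proposed partial Fourier and circulant matrices as the next targets. Using the same projection, Saab, Wang and Y{\i}lmaz \cite{SWY} proved for subgaussian matrices that $\ell_1$ minimization achieves
\begin{equation}\label{gaussian}
\|x-\hat x\|_2\le C_r\gamma\Big(\frac{m}{s\log(eN/s)}\Big)^{-r+1/2}+C\,\frac{\sigma_s(x)}{\sqrt s},
\end{equation}
where $\sigma_s(x)$ is the $\ell_1$ distance from $x$ to the $s$-sparse vectors.

The results for structured matrices known to us randomize the sample sequence before it reaches the quantizer. Wang \cite{Wang} observed that low and high Fourier frequencies behave so differently under the projection that the RIP condition is of no use. She therefore fed the samples to the quantizer in random order and obtained the rate $(m/(s^4\log^3N))^{-1/2}$ for $r=1$; see \cite{FISW} for higher orders. Feng, Krahmer and Saab \cite{FKS} obtained the exponents $\alpha(r-1/2)$, $\alpha<1/2$, for circulant matrices with rows drawn in random order. Huynh and Saab \cite{HS} multiplied the samples by independent random signs. For bounded orthonormal and circulant ensembles with $m\gtrsim s\log^4N$, they obtained polynomial decay for $\Sigma\Delta$ schemes and exponential decay for distributed noise shaping.

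For a signal that arrives in time, shuffling requires storing analog samples, and random signs require a modulator. These results leave open what a $\Sigma\Delta$ quantizer achieves when it is connected directly to the sampler.

\subsection{Contributions}

We answer this question for Fourier and circulant measurements. Put
\[
\lambda=\frac{m}{s\log^4N},
\]
and write $\odot$ for the entrywise product. Given weights $\rho=(\rho_k)$, we reconstruct by
\begin{equation}\label{decoder}
\hat x\in\arg\min_z\|\rho\odot z\|_1\quad\text{subject to}\quad\|D^{-r}(\Phi z-q)\|_2\le\gamma\sqrt m .
\end{equation}
For $\rho\equiv1$ this is the decoder of \cite{SWY}.

\begin{theorem}\label{thm:upper}
There are absolute constants $c_0,C>0$ such that the following holds with probability at least $1-N^{-2}$ for the time-ordered Fourier matrix. Let $r,s\ge1$ and $2\le h\le c_0\lambda/r$ be integers. Let $\rho$ be the deterministic weights \eqref{rho}, which satisfy
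\[
1\le\rho_k\le\max\big\{1,\;rh/\sqrt{c_0\lambda}\big\}.
\]
Then for every $x\in\C^N$ and every $q$ satisfying \eqref{stable} with $y=\Phi x$, each solution of \eqref{decoder} obeys
\[
\|x-\hat x\|_2\le C\,3^r\gamma\,h^{-r+1/2}+\frac{\sigma_s(\rho\odot x)}{\sqrt s}.
\]
\end{theorem}

Suppose that $c_0\lambda\ge4r^2$. The choice $h=\lfloor c_0\lambda/r\rfloor$ gives
\begin{equation}\label{fullrate}
\|x-\hat x\|_2\le\gamma\Big(\frac{Cr\,s\log^4N}{m}\Big)^{r-1/2}\qquad\text{for all $s$-sparse $x$.}
\end{equation}
Thus neither shuffling nor random signs are needed for the Gaussian rate. The one-bit schemes of \cite{Gunturk,DGK} have $\gamma\le(Cr)^r$ for inputs bounded by $1/2$. If $\lambda$ exceeds an absolute constant and $r$ is a small multiple of $\sqrt\lambda$, then \eqref{fullrate} gives the error $Ce^{-c\sqrt\lambda}$ from one bit per real sample.

Smaller $h$ gives better stability. For $1\le K\le\sqrt{c_0\lambda}$, the choice $h=\lfloor K\sqrt{c_0\lambda}/r\rfloor$ yields
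\begin{equation}\label{tradeoff}
\|x-\hat x\|_2\le C_r\gamma\big(K\sqrt\lambda\big)^{-r+1/2}+K\,\frac{\sigma_s(x)}{\sqrt s}\qquad\text{for all }x .
\end{equation}
For $K=1$ all weights equal one, and the exponent of $\lambda$ is half that in \eqref{gaussian}. Our second result shows that this loss is real. Up to logarithmic factors, the whole family of bounds \eqref{tradeoff} is optimal.

\begin{theorem}\label{thm:lower}
With probability at least $1-N^{-2}$, the following holds for all $r\ge1$ and $1\le s\le m$. Let $q$ be the greedy $r$th order $\Sigma\Delta$ quantization of $\Phi x$ with step size $\Delta$, so that $\gamma=\Delta/\sqrt2$. A decoder is any map $q\mapsto\hat x$, possibly depending on $\Phi$.
\begin{enumerate}
\item[(a)] For every decoder there is an $s$-sparse $x$ with
\[
\|x-\hat x\|_2\ge c_r\Delta\,(m/s)^{-r+1/2}(\log N)^{-1}.
\]
\item[(b)] If $K\ge1$ and a decoder satisfies $\|x-\hat x\|_2\le E+K\sigma_s(x)/\sqrt s$ for all $x$, then
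\[
E\ge c_r\Delta\,\big(K\sqrt{m/s}\big)^{-r+1/2}(\log N)^{-r-1/2}.
\]
\item[(c)] For every $R\ge\Delta$ there is an $x$ with $R\le\|x\|_2\le10R$ and exactly $s$ nonzero entries, all of equal modulus, for which each solution of \eqref{decoder} with $\rho\equiv1$ satisfies
\[
\|x-\hat x\|_2\ge c_r\Delta\,(m/s)^{-(r-1/2)/2}(\log N)^{-r-1/2}.
\]
\end{enumerate}
\end{theorem}

By (b), once $m/s$ exceeds a suitable power of $\log N$, no decoder satisfies \eqref{gaussian} for time-ordered Fourier samples. By (c), the unweighted decoder loses half the exponent even on exactly sparse signals with large entries.

These effects disappear if a random convolution precedes the sampler. Call a real random variable $X$ $\Lambda$-subgaussian if $\PP(|X|\ge\tau)\le2e^{-\tau^2/(2\Lambda^2)}$ for all $\tau>0$.

\begin{theorem}\label{thm:circulant}
Let $(t_i)$ be as in Definition~\ref{def:model}. Let $(\varepsilon_k)_{k\in\Z_N}$ be independent, mean zero, variance one, $\Lambda$-subgaussian variables, independent of $(t_i)$, and put $\Psi=(\varepsilon_{t_i-k})_{i,k}$. Fix $r,s$ with $\lambda\ge C_\Lambda r$. With probability at least $1-2N^{-2}$, for every $x$ and every $q$ satisfying \eqref{stable} with $y=\Psi x$, the decoder \eqref{decoder} with matrix $\Psi$ and $\rho\equiv1$ satisfies
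\[
\|x-\hat x\|_2\le\gamma\,(C_\Lambda r/\lambda)^{r-1/2}+\sigma_s(x)/\sqrt s .
\]
\end{theorem}

The mechanism is that randomness in the gaps $t_{i+1}-t_i$ moves some energy of every sampled tone into the low-frequency band, where the quantization noise is small. The amount depends strongly on the tone, and the weights compensate for this. Our main technical result, Theorem~\ref{thm:rip}, says that rescaling the columns is enough to restore the RIP on which the approach of \cite{FK} relies.

\subsection{Organization}

Section~\ref{sec:background} collects notation and background. Section~\ref{sec:error} states the RIP and deduces Theorem~\ref{thm:upper}, and Section~\ref{sec:fourier} proves the RIP. Theorem~\ref{thm:lower} is proved in Section~\ref{sec:lower} and Theorem~\ref{thm:circulant} in Section~\ref{sec:circulant}. Section~\ref{sec:conclusion} concludes.

\section{Background and previous results}\label{sec:background}

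\subsection{Notation}

The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless a dependence is indicated, as in $C_r$. We write $y\cdot z=\sum_ky_kz_k$ and $\varphi(t)=(\varphi_k(t))_k$. The standard basis vectors are $e_k$, and $z_T$ is the restriction of $z$ to $T$. The operator and Frobenius norms are $\|\cdot\|_{2\to2}$ and $\|\cdot\|_F$. Definition~\ref{def:model} implies $N\ge4$.

\subsection{$\Sigma\Delta$ quantization}\label{sec:sd}

The matrix $D\in\mathbb{R}^{m\times m}$ acts by $(Du)_i=u_i-u_{i-1}$, with $u_0=0$. Hence
\begin{equation}\label{kernel}
(D^{-r}y)_i=\sum_{j\le i}\binom{i-j+r-1}{r-1}y_j .
\end{equation}
Real and imaginary parts are quantized separately. The greedy scheme successively chooses $q_i\in\Delta(\Z+\ii\Z)$ to minimize $|u_i|$, where $u=D^{-r}(y-q)$. Since $D^{-r}$ is an integer triangular matrix with unit diagonal, $u$ is the error of rounding $D^{-r}y$ entrywise to $\Delta(\Z+\ii\Z)$. In particular,
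\begin{equation}\label{deadzone}
\|D^{-r}y\|_\infty<\Delta/2\quad\Longrightarrow\quad q=0 .
\end{equation}

In place of the singular vectors of $D^{-r}$ used in \cite{FK}, we use the classical decimation filter \cite{Candy}. For integers $r\ge1$ and $h\ge2$ with $rh\le m/2$, put
\[
n=rh,\qquad b=h\sqrt r .
\]
Let $v=(v_j)$ be the probability mass function of a sum of $r$ independent uniform variables on $\{1,\dots,h\}$. Define $W\in\mathbb{R}^{(m-n)\times m}$ by
\[
(Wy)_i=\sum_{j=1}^nv_j\,y_{i+j},\qquad 1\le i\le m-n .
\]
The condensation operator of \cite{HS} consists of disjoint shifts of this filter. Our proof uses all shifts. Telescoping $r$ times gives $(WD^ru)_i=h^{-r}\sum_{l=0}^r(-1)^{r-l}\binom rl u_{i+lh}$. Since also $\sum_jv_j=1$,
\begin{equation}\label{filter}
\|WD^r\|_{2\to2}\le(2/h)^r,\qquad\|W\|_{2\to2}\le1 .
\end{equation}

\subsection{Renewal sampling}\label{sec:renewal}

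Sampling with independent gaps goes back to Shapiro and Silverman \cite{SS}. Our model is a conditioned version of it. Put
\[
N'=N-(m-1)d,\qquad p=m/N' .
\]
Then $p\le4m/(3N)$ and $p(d+1)\le1/3$. Let $G_1,G_2,\dots$ be independent with $\PP(G_i=l)=p(1-p)^{l-1}$ for $l\ge1$. The \emph{renewal model} is
\[
t_i=G_1+\dots+G_i+(i-1)d,\qquad i\ge1 .
\]
The partial sums of the $G_i$ are the success times of Bernoulli trials. Let $\mathcal E$ be the event that exactly $m$ of the first $N'$ trials succeed. On $\mathcal E$ we have $t_m\le N<t_{m+1}$, and conditionally on $\mathcal E$ the sequence $(t_1,\dots,t_m)$ has the law of Definition~\ref{def:model}. As $m$ is a mode of the binomial distribution in question, $\PP(\mathcal E)\ge1/(N+1)$. So to prove a statement with probability $1-N^{-2}$ under Definition~\ref{def:model}, \emph{it suffices to prove it on $\mathcal E$ outside an event of probability $N^{-4}$ in the renewal model.}

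Put $\omega_k=2\pi k/N$ and $a_k=|1-e^{\ii\omega_k}|$, and let
\[
\chi_k^0=\E e^{\ii\omega_kG_1}=\frac{pe^{\ii\omega_k}}{1-(1-p)e^{\ii\omega_k}},\qquad
\chi_k=\E\varphi_k(t_2-t_1)=e^{\ii\omega_kd}\chi_k^0 .
\]
The denominator has squared modulus $p^2+(1-p)a_k^2$. Therefore
\begin{equation}\label{kappa}
\kappa_k:=|1-\chi_k^0|=\frac{a_k}{\sqrt{p^2+(1-p)a_k^2}}\ge\frac12\min\{1,a_k/p\}.
\end{equation}
Moreover $|\chi_k-\chi_k^0|\le da_k|\chi_k^0|=dp\kappa_k\le\kappa_k/3$. We obtain
\begin{equation}\label{chi}
1-|\chi_k|^2=(1-p)\kappa_k^2,\qquad\tfrac23\kappa_k\le|1-\chi_k|\le\tfrac43\kappa_k .
\end{equation}

\subsection{Suprema of chaos processes}

The following is \cite[Theorem 3.1]{KMR}, combined with Dudley's bound. It is needed only for Theorem~\ref{thm:circulant}.

\begin{proposition}\label{prop:kmr}
Let $\varepsilon$ be as in Theorem~\ref{thm:circulant}. Let $\mathcal M$ be a set of complex matrices with Frobenius norm at most $1$ and operator norm at most $\beta$. Let $\mathcal N$ denote covering numbers, and suppose that $\int_0^\beta\sqrt{\log\mathcal N(\mathcal M,\|\cdot\|_{2\to2},u)}\,du\le\Gamma\le1$. Then, for $0<\tau\le1$,
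\[
\PP\Big(\sup_{B\in\mathcal M}\big|\|B\varepsilon\|_2^2-\|B\|_F^2\big|>C_\Lambda(\Gamma+\beta)+\tau\Big)\le2e^{-c_\Lambda\tau^2/\beta^2}.
\]
\end{proposition}

\section{RIP-based error analysis}\label{sec:error}

In the renewal model, the response of the filter to the $k$th tone is, up to a phase, distributed as
\[
\xi_k=\sum_{j=1}^nv_j\,\varphi_k(t_{1+j}-t_1).
\]
We rescale the columns by the explicit numbers
\begin{equation}\label{w}
w_k=\big(b\,\E|\xi_k|^2\big)^{1/2}=\Big(b\sum_{j,l}v_jv_l\operatorname{Re}\chi_k^{|j-l|}\Big)^{1/2}.
\end{equation}

\begin{theorem}\label{thm:rip}
We have $c\le w_k\le\sqrt b$ for all $k$. Fix $0<\delta<1$, let $\Phi$ be as in Definition~\ref{def:model}, and put
\[
A=\sqrt{b/m}\;W\Phi\,\operatorname{diag}(w)^{-1}.
\]
With probability at least $1-N^{-2}$, for all $r\ge1$ and $h\ge2$ with $rh\le m/2$ and all $z\in\C^N$,
\begin{equation}\label{rip}
\big|\|Az\|_2^2-\|z\|_2^2\big|\le\delta\|z\|_2^2+C\delta^{-3}\,\frac{rh\log^4N}{m}\,\|z\|_1^2 .
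\end{equation}
\end{theorem}

In particular, $A$ has the RIP of order $s$ with constant $2\delta$ when $rh\le c\delta^4\lambda$. To obtain error bounds we use the standard null space argument, cf.\ \cite[Chapter 4]{FR}.

\begin{lemma}\label{lem:nsp}
Suppose that $\Theta\in\C^{m\times N}$ and weights $\rho_k\ge1$ satisfy
\begin{equation}\label{nsp}
\|\rho\odot z\|_2\le C_1\sqrt{b/m}\,\|W\Theta z\|_2+\frac{\|\rho\odot z\|_1}{4\sqrt s}\qquad\text{for all }z .
\end{equation}
If \eqref{stable} holds with $y=\Theta x$, then each solution of \eqref{decoder} with matrix $\Theta$ satisfies
\[
\|x-\hat x\|_2\le4C_13^r\gamma h^{-r+1/2}+\sigma_s(\rho\odot x)/\sqrt s .
\]
\end{lemma}

\begin{proof}
Both $x$ and $\hat x$ are feasible, so \eqref{filter} gives $\|W\Theta(\hat x-x)\|_2\le2(2/h)^r\gamma\sqrt m$. Let $g=\rho\odot(\hat x-x)$, and let $T$ index the $s$ largest entries of $\rho\odot x$. Minimality of $\hat x$ implies $\|g_{T^c}\|_1\le\|g_T\|_1+2\sigma_s(\rho\odot x)$. Hence $\|g\|_1\le2\sqrt s\|g\|_2+2\sigma_s(\rho\odot x)$. Inserting both bounds into \eqref{nsp} gives
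\[
\|\hat x-x\|_2\le\|g\|_2\le4C_1\sqrt b\,(2/h)^r\gamma+\sigma_s(\rho\odot x)/\sqrt s .
\]
Finally, $r^{1/4}2^r\le3^r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We take $c_0\le1/2$, so that $rh\le m/2$. Define
\begin{equation}\label{rho}
\theta=\sqrt{c_0\lambda/(rh)}\ge1,\qquad\rho_k=\max\{1,w_k/\theta\}.
\end{equation}
The stated range of $\rho_k$ follows from $w_k\le\sqrt{rh}$. Applying \eqref{rip} with $\delta=1/2$ to $w\odot z$ yields
\[
\|w\odot z\|_2\le\sqrt{2b/m}\,\|W\Phi z\|_2+\frac{C\sqrt{c_0}}{\theta\sqrt s}\,\|w\odot z\|_1 .
\]
Since $w_k\ge c$ and $\theta\ge1$, we have $\rho_k\le Cw_k$. Also $w_k\le\theta\rho_k$. Thus \eqref{nsp} holds for $\Theta=\Phi$ with an absolute $C_1$, provided $c_0$ is a sufficiently small absolute constant. Lemma~\ref{lem:nsp} completes the proof.
\end{proof}

\begin{remark}
Suppose the quantizer receives $\Phi x+e$ with $\|e\|_2\le\epsilon\sqrt m$. Replace the constraint in \eqref{decoder} by $\|W(\Phi z-q)\|_2\le\sqrt m\,(\gamma(2/h)^r+\epsilon)$. The same proof gives Theorem~\ref{thm:upper} with the additional term $C\sqrt b\,\epsilon$.
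\end{remark}

\section{Time-ordered Fourier matrices}\label{sec:fourier}

In this section we prove Theorem~\ref{thm:rip}, working in the renewal model. The rows of $A$ are dependent, so we compare $\|Az\|_2^2$ with a sum of conditional expectations. Because the $\varphi_k$ are characters, that sum is essentially an average of quadratic forms of the \emph{unfiltered} matrix $\Phi$.

\subsection{A single tone}

\begin{lemma}\label{lem:tone}
We have $c\le w_k\le\sqrt b$. The variables $\eta_k=\sqrt b\,\xi_k/w_k$ satisfy $\E|\eta_k|^2=1$ and
\[
\PP\big(|\eta_k|>C\sqrt\tau\big)\le4e^{-\tau}\qquad(\tau\ge1).
\]
\end{lemma}

\begin{proof}
Since $|\xi_k|\le1$, we have $w_k\le\sqrt b$. For $k=0$ we have $\xi_0=1$, and all claims are clear. Fix $k\ne0$ and drop it from the notation. Put $\zeta_j=\varphi_k(t_{1+j}-t_1)$ and $\hat v(\vartheta)=\sum_jv_je^{\ii j\vartheta}$.

\emph{Lower bound on $w$.} For $j\ge l$ we have $\E\zeta_j\bar\zeta_l=\chi^{j-l}$. These are the moments of the Poisson probability measure
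\[
P(d\vartheta)=\frac{1-|\chi|^2}{|e^{\ii\vartheta}-\chi|^2}\,\frac{d\vartheta}{2\pi}\quad\text{on }[-\pi,\pi],
\]
so $\E|\xi|^2=\int|\hat v|^2dP$. The variance of $v$ is at most $b^2/12$. Hence $|\hat v(\vartheta)|\ge1-b^2\vartheta^2/24\ge1/2$ on $I=[-1/b,1/b]$, and it suffices to show that $P(I)\ge c/b$.

If $\kappa\ge1/(4b)$, then $|e^{\ii\vartheta}-\chi|\le16\kappa/3$ on $I$. By \eqref{chi} the density of $P$ is then at least $c$ on $I$. If $\kappa<1/(4b)$, we use
\[
\int|1-e^{\ii\vartheta}|^2dP=|1-\chi|^2+1-|\chi|^2\le3\kappa^2 .
\]
Outside $I$ we have $|1-e^{\ii\vartheta}|\ge2/(\pi b)$, so $P(I^c)\le3\pi^2/64<1/2$. This proves $w\ge c$.

\emph{Tail bound.} For $h\ge2$ and $|\vartheta|\le\pi$, the normalized Dirichlet kernel satisfies the elementary bound $|\sin(h\vartheta/2)/(h\sin(\vartheta/2))|^2\le(1+ch^2\vartheta^2)^{-1}$. For $r\ge2$, Fourier inversion and Bernoulli's inequality give
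\[
\max_jv_j\le\int_{\mathbb R}(1+ch^2\vartheta^2)^{-r/2}d\vartheta\le\int_{\mathbb R}\frac{d\vartheta}{1+cb^2\vartheta^2/2}\le\frac Cb .
\]
For $r=1$ we have $\max_jv_j=1/b$. As a convolution of log-concave sequences, $v$ is unimodal, so $\sum_j|v_j-v_{j-1}|\le C/b$.

The variables $X_j=\zeta_j-\chi\zeta_{j-1}$ are martingale differences, and
\[
\xi-\E\xi=\sum_{j=1}^n\alpha_jX_j,\qquad\alpha_j=\sum_{l\ge j}v_l\chi^{l-j}.
\]
By orthogonality, $(1-|\chi|^2)\sum_j|\alpha_j|^2\le\E|\xi|^2$. Also $(1-\chi)\alpha_j=v_j+\sum_{l>j}(v_l-v_{l-1})\chi^{l-j}$. With \eqref{chi}, these two facts give
\[
\kappa^2\sum_j|\alpha_j|^2\le\frac{3w^2}{2b},\qquad\kappa\max_j|\alpha_j|\le\frac Cb .
\]
By \eqref{kappa},
\[
|X_j|=|e^{\ii\omega G_{j+1}}-\chi^0|\le\min\{2,aG_{j+1}\}+\kappa\le\kappa\,(5+2pG_{j+1}).
\]
Thus, conditionally on the past, $X_j/\kappa$ is subexponential with an absolute constant. Apply Bernstein's inequality for martingales to the real and imaginary parts, and recall that $|\xi-\E\xi|\le2$. With probability at least $1-4e^{-\tau}$,
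\[
|\xi-\E\xi|\le Cw\sqrt{\tau/b}+\min\{2,C\tau/b\}\le C'w\sqrt{\tau/b},
\]
where the last step uses $w\ge c$. Since $|\E\xi|\le w/\sqrt b$, the lemma follows.
\end{proof}

\subsection{Adapted rows}

The next lemma is a martingale version of the RIP for bounded rows. Its proof follows the level set argument of Haviv and Regev \cite{HR}, which builds on Bourgain \cite{Bourgain} and on Maurey's empirical method. That argument does not use symmetrization, which allows us to drop independence.

\begin{lemma}\label{lem:adapted}
Let $y_1,\dots,y_L\in\C^N$, $L\le N$, be adapted to a filtration $(\mathcal F_i)_{i\ge0}$, with $\|y_i\|_\infty\le1$. Put
\[
S(z)=\sum_i|y_i\cdot z|^2,\qquad\bar S(z)=\sum_i\E\big[|y_i\cdot z|^2\,\big|\,\mathcal F_{i-1}\big].
\]
For $0<\delta<1$, with probability at least $1-N^{-10}$,
\[
|S(z)-\bar S(z)|\le\delta\bar S(z)+C\delta^{-3}\log^3N\,\|z\|_1^2\qquad\text{for all }z\in\C^N .
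\]
\end{lemma}

\begin{proof}
Let $\epsilon=\delta/20$. Let $\mu$ be the sum of the point masses at the $y_i$, and let $\bar\mu$ be the sum of the conditional laws of $y_i$ given $\mathcal F_{i-1}$. Both are random measures of mass $L$ on the unit polydisc. For a fixed Borel function $0\le g\le B$ and real $\alpha$, convexity of the exponential and successive conditioning give
\[
\E\exp\big(\alpha\mu(g)/B-(e^\alpha-1)\bar\mu(g)/B\big)\le1 .
\]
Taking $\alpha=\pm\epsilon$, we see that with probability at least $1-2e^{-\tau}$,
\begin{equation}\label{chernoff}
|\mu(g)-\bar\mu(g)|\le\epsilon\bar\mu(g)+B\tau/\epsilon .
\end{equation}

The convex hull of $\mathcal A=\{0\}\cup\{\pm2e_k,\pm2\ii e_k:k\in\Z_N\}$ contains the complex $\ell_1$ unit ball. For $0\le j\le J=\lceil\log_2N\rceil$, let $\mathcal A_j$ be the set of averages of $M_j=\lceil C\epsilon^{-2}4^j\log N\rceil$ elements of $\mathcal A$, with repetitions allowed. Given $z_0\in\mathcal A_0,\dots,z_j\in\mathcal A_j$, define $g_j(y)=|y\cdot z_j|^2$ if
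\[
2^{-j}\le|y\cdot z_j|\le3\cdot2^{-j}\quad\text{and}\quad|y\cdot z_l|<2^{-l}\text{ for all }l<j,
\]
and $g_j(y)=0$ otherwise. There are at most $\exp(CM_j\log N)$ such functions at level $j$. Use \eqref{chernoff} with $B=9\cdot4^{-j}$ and $\tau=C'M_j\log N$, take a union bound, and sum over $j$. With probability at least $1-N^{-10}$, for every choice of $z_0,\dots,z_J$ the function $g=\sum_jg_j$ satisfies
\begin{equation}\label{levels}
|\mu(g)-\bar\mu(g)|\le\epsilon\bar\mu(g)+C\epsilon^{-3}\log^3N .
\end{equation}
The $g_j$ have disjoint supports, so $g\le9$.

Fix such an outcome and a vector with $\|z\|_1=1$. Draw each $z_j$ as an average of $M_j$ independent $\mathcal A$-valued vectors with mean $z$. For each $y$ in the polydisc, Hoeffding's inequality shows that
\begin{equation}\label{maurey}
|y\cdot(z_j-z)|\le\epsilon2^{-j}\qquad(0\le j\le J)
\end{equation}
fails with probability at most $N^{-2}$. By Fubini's theorem we can fix $z_0,\dots,z_J$ so that \eqref{maurey} fails on a set of $(\mu+\bar\mu)$-measure at most $1$.

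Let $y$ satisfy \eqref{maurey}. Suppose that there is a first index $j$ with $|y\cdot z_j|\ge2^{-j}$. Then $|y\cdot z|\le(1+\epsilon)2^{1-j}$; for $j=0$ this holds because $|y\cdot z|\le1$. Hence $|y\cdot z_j|\le3\cdot2^{-j}$, so $g(y)=|y\cdot z_j|^2$ and $\big||y\cdot z|^2-g(y)\big|\le3\epsilon g(y)$. If there is no such index, then $g(y)=0$ and $|y\cdot z|\le2/N$. Integrating gives
\[
|S(z)-\mu(g)|\le3\epsilon\mu(g)+C,\qquad|\bar S(z)-\bar\mu(g)|\le3\epsilon\bar\mu(g)+C .
\]
Together with \eqref{levels}, this yields $|S(z)-\bar S(z)|\le20\epsilon\bar S(z)+C\epsilon^{-3}\log^3N$. The general case follows by homogeneity.
\end{proof}

We first apply the lemma to $\Phi$ itself, where the minimal spacing makes the samples dependent.

\begin{lemma}\label{lem:plain}
Let $0<\delta<1$. On $\mathcal E$, outside an event of probability $N^{-10}$,
\[
\big|\|\Phi z\|_2^2-m\|z\|_2^2\big|\le\delta m\|z\|_2^2+C\delta^{-3}\log^3N\,\|z\|_1^2\qquad\text{for all }z .
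\]
\end{lemma}

\begin{proof}
For $1\le t\le N$, let $y_t=\varphi(t)$ if $t$ is a sampling time, and $y_t=0$ otherwise. Apply Lemma~\ref{lem:adapted} with $\delta/2$. On $\mathcal E$ we have $S(z)=\|\Phi z\|_2^2$. Given the past, $t$ is sampled with probability $0$ if $t_i<t\le t_i+d$ for some $i$, and with probability $p$ otherwise. Write $z^{(l)}=\varphi(l)\odot z$, which has the same $\ell_1$ and $\ell_2$ norms as $z$. Parseval's identity gives $\bar S(z)\le pN\|z\|_2^2$ and, on $\mathcal E$,
\[
\Big|\bar S(z)-pN\|z\|_2^2+p\sum_{l=1}^dS(z^{(l)})\Big|\le pd\,\|z\|_1^2 .
\]
The right side accounts for the times $t_m+l$ that exceed $N$.

Let $m'=pN/(1+pd)=mN/(N+d)$ and $H(z)=\max_{l\in\Z_N}\big|S(z^{(l)})-m'\|z\|_2^2\big|$. We apply the preceding bounds to every $z^{(l)}$ and use $pN-pdm'=m'$. This gives
\[
H(z)\le pd\,H(z)+\tfrac\delta2\,pN\|z\|_2^2+C\delta^{-3}\log^3N\,\|z\|_1^2 .
\]
The claim follows because $pd\le1/3$, $pN\le4m/3$ and $|m-m'|\le1$.
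\end{proof}

\subsection{The filtered matrix}

\begin{proof}[Proof of Theorem~\ref{thm:rip}]
The bounds on $w_k$ are part of Lemma~\ref{lem:tone}. Fix $r$ and $h$. Since $\varphi(t+t')=\varphi(t)\odot\varphi(t')$, the $i$th row of $\sqrt m\,A$ is
\[
\varphi(t_i)\odot\eta^{(i)},\qquad\eta_k^{(i)}=\frac{\sqrt b}{w_k}\sum_{j=1}^nv_j\varphi_k(t_{i+j}-t_i).
\]
The vector $\eta^{(i)}$ is a function of $G_{i+1},\dots,G_{i+n}$. It has the law of the vector $(\eta_k)_k$ in Lemma~\ref{lem:tone}. From now on, $\eta$ denotes a copy of that vector independent of all sampling times. By normalization and Minkowski's inequality,
\begin{equation}\label{moments}
\E_\eta\|\eta\odot z\|_2^2=\|z\|_2^2,\qquad\E_\eta\|\eta\odot z\|_1^2\le\|z\|_1^2 .
\end{equation}

By Lemma~\ref{lem:tone}, there is $U=C\sqrt{\log N}$ with $\PP(\|\eta\|_\infty>U)\le N^{-11}$. Let a tilde indicate that a vector is replaced by zero when its maximum norm exceeds $U$. Outside an event of probability $N^{-10}$, we have $\tilde\eta^{(i)}=\eta^{(i)}$ for all $i\le m-n$.

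Split the row indices into residue classes modulo $n$. Within a class, the vector $U^{-1}\varphi(t_i)\odot\tilde\eta^{(i)}$ is measurable with respect to $\sigma(t_1,\dots,t_{i+n})$. The preceding $\sigma$-field is $\sigma(t_1,\dots,t_i)$, of which $\eta^{(i)}$ is independent. Apply Lemma~\ref{lem:adapted} to each class and add the $n$ inequalities. Outside an event of probability $(n+1)N^{-10}$, for all $z$,
\begin{equation}\label{compare}
\big|m\|Az\|_2^2-\bar S(z)\big|\le\delta\bar S(z)+C\delta^{-3}n\log^4N\,\|z\|_1^2 ,
\end{equation}
where now
\[
\bar S(z)=\E_\eta\sum_{i=1}^{m-n}\big|\varphi(t_i)\cdot(\tilde\eta\odot z)\big|^2 .
\]
By \eqref{moments}, adding the $n$ missing indices increases this sum by at most $n\|z\|_1^2$. Since $\|\eta\|_\infty^2\le Cb\le CN$ always, removing the truncation increases it by at most $CmN^{-10}\|z\|_1^2$. Thus
\begin{equation}\label{average}
\big|\bar S(z)-\E_\eta\|\Phi(\eta\odot z)\|_2^2\big|\le Cn\|z\|_1^2 .
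\end{equation}
The inequality of Lemma~\ref{lem:plain} holds for all vectors at once. We may therefore apply it to $\eta\odot z$ and average over $\eta$. By \eqref{moments},
\begin{equation}\label{averaged}
\big|\E_\eta\|\Phi(\eta\odot z)\|_2^2-m\|z\|_2^2\big|\le\delta m\|z\|_2^2+C\delta^{-3}\log^3N\,\|z\|_1^2 .
\end{equation}
Combining \eqref{compare}--\eqref{averaged}, with $\delta/3$ in place of $\delta$, proves \eqref{rip} on $\mathcal E$. There are at most $N^2$ pairs $(r,h)$, so all exceptional events together have probability at most $N^{-7}+N^{-10}\le N^{-4}$. Section~\ref{sec:renewal} transfers the result to Definition~\ref{def:model}.
\end{proof}

\section{Lower bounds}\label{sec:lower}

The loss of half the exponent has the following cause. Irregular sampling gives a high-frequency signal a weak low-frequency component. In time order, a slowly varying signal whose coefficients have small $\ell_1$ norm can imitate this component. We make this precise by matching moments on blocks.

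For $y\in\C^m$, let $[y]_L$ be the maximum of $|\sum_{j\in I}y_j|$ over index intervals $I$ of length at most $L$. Divide $\{1,\dots,m\}$ into consecutive complete blocks of length $L$, followed by at most one shorter block. Call $y$ \emph{$L$-balanced} if $\sum_{j\in B}j^ay_j=0$ for $0\le a<r$ and every complete block $B$. In that case
\begin{equation}\label{balanced}
\|D^{-r}y\|_\infty\le L^{r-1}[y]_L .
\end{equation}
Indeed, the kernel in \eqref{kernel} is a polynomial of degree $r-1$ in $j$, so the blocks preceding the block of $i$ contribute nothing. What remains is an $r$-fold partial sum inside one block. The first summation is bounded by $[y]_L$, and each further one costs at most a factor $L$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The good event.} For $N/6\le k\le5N/6$ we have $a_k\ge1$, hence $\kappa_k\ge1$ and $|1-\chi_k|\ge2/3$. In the renewal model, write
\[
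(1-\chi_k)\sum_{i=i_1}^{i_2}\varphi_k(t_i)=\sum_{i=i_1}^{i_2}\big(\varphi_k(t_{i+1})-\chi_k\varphi_k(t_i)\big)+\varphi_k(t_{i_1})-\varphi_k(t_{i_2+1}).
\]
The summands on the right are martingale differences bounded by $2$, so Azuma's inequality applies. Chernoff's inequality gives $\PP(t_{i+l}-t_i<l/(2p))\le e^{-l/6}$. By a union bound, outside an event of probability $N^{-4}$,
\begin{align}
\Big|\sum_{i\in I}\Phi_{ik}\Big|&\le C\sqrt{|I|\log N}&&\text{for all intervals $I$ and }\tfrac N6\le k\le\tfrac{5N}6,\label{sums}\\
t_{i+l}-t_i&\ge\frac{3lN}{8m}&&\text{whenever }l\ge C\log N\text{ and }i+l\le m .\label{gaps}
\end{align}
By Section~\ref{sec:renewal}, both hold with probability at least $1-N^{-2}$ under Definition~\ref{def:model}. Fix such sampling times. Since $s\le m\le N/4$, we can also fix a set $T$ of $s$ frequencies in $[N/6,5N/6]$.

\medskip
\emph{Proof of (a).} Let $L=\lceil2rm/s\rceil$. Requiring $\Phi x$ to be $L$-balanced imposes at most $s/2$ linear conditions. The vectors supported on $T$ that satisfy them form a space of dimension at least $s/2$. Let $x_0$ be a uniformly random unit vector in that space. By \eqref{sums}, each functional $x\mapsto\sum_{i\in I}(\Phi x)_i$ with $|I|\le L$ has norm at most $C\sqrt{sL\log N}$ there. Concentration on the sphere and a union bound over at most $N^2$ intervals give a choice of $x_0$ with
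\begin{equation}\label{Q}
[\Phi x_0]_L\le C\sqrt L\log N .
\end{equation}
Let $\tau=c\Delta L^{-r+1/2}/\log N$. By \eqref{balanced} and \eqref{deadzone}, both $\tau x_0$ and $-\tau x_0$ are quantized to zero. Any decoder errs by at least $\tau$ on one of them, and $L\le3rm/s$.

\medskip
\emph{A slowly varying imitation.} Let $L=4rl$, where the integer $l\ge C\log N$ will be chosen later. By \eqref{sums} and Hoeffding's inequality for random signs, there is a vector $x_0$ supported on $T$, with entries $\pm s^{-1/2}$ there, that satisfies \eqref{Q}. We construct $g\in\C^N$ such that $\Phi(x_0-g)$ is $L$-balanced and
\begin{equation}\label{gbounds}
\|\Phi g\|_\infty\le\beta:=\frac{C_r\log N}{\sqrt L},\qquad\|g\|_1\le\frac{C_r\sqrt m\log N}{L}.
\end{equation}
If $L>m$, take $g=0$. Otherwise, consider a complete block $B=\{j_0+1,\dots,j_0+L\}$. For $0\le\nu<r$, let $\psi_\nu$ be the piecewise linear function of time that takes the values $0,1,1,0$ at
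\[
t_{j_0+(4\nu+1)l},\quad t_{j_0+(4\nu+2)l},\quad t_{j_0+(4\nu+3)l},\quad t_{j_0+(4\nu+4)l}
\]
and vanishes outside this range. By \eqref{gaps}, its slopes are at most $C_rm/(LN)$ in modulus. Put $u_j=(j-j_0)/L$. We seek coefficients $\alpha_\nu$ with
\begin{equation}\label{match}
\sum_{\nu=0}^{r-1}\alpha_\nu\sum_{j\in B}u_j^a\,\psi_\nu(t_j)=\sum_{j\in B}u_j^a\,(\Phi x_0)_j,\qquad0\le a<r .
\end{equation}
By summation by parts and \eqref{Q}, the right sides have modulus at most $C\sqrt L\log N$. Divide the $\nu$th column of the system matrix by $\sum_{j\in B}\psi_\nu(t_j)\ge l$. Its entries become the moments $\int u^ad\mu_\nu\in[0,1]$ of probability measures on $[0,1]$, whose supports are ordered and at least $1/(4r)$ apart. Multilinearity and Vandermonde's formula show that the determinant of the normalized matrix is
\[
\int\prod_{\nu<\nu'}(y_{\nu'}-y_\nu)\,d\mu_0(y_0)\cdots d\mu_{r-1}(y_{r-1})\ge(4r)^{-r(r-1)/2}.
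\]
By Cramer's rule, \eqref{match} has a solution with $|\alpha_\nu|\le\beta$.

Let $f$ be the sum of the functions $\alpha_\nu\psi_\nu$ over all $\nu$ and all complete blocks. Define $g$ by $f_g=f$ on $\{1,\dots,N\}$. Then $\Phi(x_0-g)$ is $L$-balanced. At most one trapezoid is nonzero at any time, and $f(1)=f(N)=0$. So on all of $\Z_N$,
\[
|f_g(t)|\le\beta,\qquad|f_g(t+1)-f_g(t)|\le C_r\beta\,m/(LN).
\]
Index the frequencies by $-N/2<k\le N/2$, so that $a_k\ge4|k|/N$, and put $M=m/L\ge1$. Parseval's identity for $f_g$ and its differences gives $\sum_k(1+k^2/M^2)|g_k|^2\le C_r\beta^2$. By the Cauchy--Schwarz inequality,
\[
\|g\|_1\le C_r\beta\Big(\sum_{k\in\Z}\frac1{1+k^2/M^2}\Big)^{1/2}\le C_r\beta\sqrt M .
\]
This proves \eqref{gbounds}, with constants independent of $l$.

Given $K\ge1$, choose $l=\lceil C_r'K\sqrt{m/s}\,\log N\rceil$ with $C_r'$ large, and put $\tau=c_r\Delta L^{-r+1/2}/\log N\le\Delta$ with $c_r$ small. By \eqref{Q} and \eqref{gbounds}, we have $[\Phi(x_0-g)]_L\le C_r\sqrt L\log N$. Hence \eqref{gbounds} and \eqref{balanced} give
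\begin{equation}\label{imitation}
\|g\|_1\le\frac{\sqrt s}{4K},\qquad\tau\,\|D^{-r}\Phi(x_0-g)\|_\infty\le\frac\Delta{20}.
\end{equation}
Note that $\tau\ge c_r'\Delta(K\sqrt{m/s})^{-r+1/2}(\log N)^{-r-1/2}$.

\medskip
\emph{Proof of (b).} Let $x=\tau(x_0-g)$. By \eqref{imitation} and \eqref{deadzone}, both $x$ and $-x$ are quantized to zero. The assumed guarantee therefore implies $\|x\|_2\le E+K\sigma_s(x)/\sqrt s$. On the other hand,
\[
\|x\|_2\ge\frac{\|x_T\|_1}{\sqrt s}\ge\frac{3\tau}4,\qquad\frac{K\sigma_s(x)}{\sqrt s}\le\frac{K\tau\|g\|_1}{\sqrt s}\le\frac\tau4 .
\]
Thus $E\ge\tau/2$.

\medskip
\emph{Proof of (c).} Take $K=1$. We first choose an amplitude for which the constraint in \eqref{decoder} has slack. The mean of $\operatorname{dist}(y,\Z)^2$ over an interval $[0,Y]$ is at most $1/6$: it is at most $1/12$ if $Y\le1/2$, and at most $\lceil2Y\rceil/(24Y)$ otherwise. Let $u(\alpha)$ be the greedy state for the signal $\alpha x_0$. By Section~\ref{sec:sd}, each of its $2m$ real coordinates is the rounding error of a fixed multiple of $\alpha$. So the mean of $\|u(\alpha)\|_2^2$ over $\alpha\in[R,10R]$ is at most $\frac{10}9\cdot\frac{2m\Delta^2}6$. Choose $\alpha$ in this interval with $\|u(\alpha)\|_2\le0.61\Delta\sqrt m$, and let $x=\alpha x_0$.

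By \eqref{imitation}, the vector $x'=x-\tau(x_0-g)$ is feasible for \eqref{decoder}, since $0.61+0.05<1/\sqrt2$. As $\tau\le\alpha$,
\[
\|\hat x\|_1\le\|x'\|_1\le(\alpha-\tau)\sqrt s+\tau\|g\|_1\le\|x\|_1-\tfrac34\tau\sqrt s .
\]
It follows that $\|x-\hat x\|_2\ge\|(x-\hat x)_T\|_1/\sqrt s\ge3\tau/4$.
\end{proof}

\section{Generalization to random convolutions}\label{sec:circulant}

For circulant matrices we need only one consequence of Theorem~\ref{thm:rip}: every single tone retains enough energy after sampling and filtering.

\begin{proof}[Proof of Theorem~\ref{thm:circulant}]
Let $h=\lfloor c_*\lambda/r\rfloor$, where $c_*>0$ is small and depends only on $\Lambda$. The hypothesis on $\lambda$ ensures $h\ge2$. Fix sampling times for which \eqref{rip} holds with $\delta=1/2$. Then $\|Ae_k\|_2^2\ge1/4$ for every $k$.

Let $F$ be the unitary discrete Fourier matrix and $\hat z=\sqrt NFz$. Diagonalizing the convolution gives
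\[
\sqrt{b/m}\,W\Psi z=B_z\varepsilon,\qquad B_z=\sqrt{\frac b{mN}}\;W\Phi\operatorname{diag}(\hat z)F .
\]
Since $\|\Phi\|_{2\to2}=\sqrt N$ and $w_k\ge c$, there is an absolute $c_1>0$ with
\[
\|B_z\|_{2\to2}\le\sqrt{b/m}\,\|\hat z\|_\infty,\qquad
\|B_z\|_F^2=\frac1N\sum_k|\hat z_k|^2w_k^2\|Ae_k\|_2^2\ge c_1^2\|z\|_2^2 .
\]
Let $\mathcal M=\{B_z:\|B_z\|_F=1,\ \|z\|_1\le4\sqrt s/c_1\}$. Its elements have operator norm at most
\[
\beta=\frac4{c_1}\sqrt{\frac{bs}m}\le\frac{C\sqrt{c_*}}{\log^2N}.
\]
For $0<u\le1$, the logarithm of the $u$-covering number of the $\ell_1$ unit ball in the norm $\|\hat z\|_\infty$ is at most $C\min\{u^{-2}\log^2N,\;N\log(3/u)\}$. The first bound follows by averaging $Cu^{-2}\log N$ random elements of $\mathcal A$, as in Lemma~\ref{lem:adapted}, with a union bound over the $N$ coordinates of $\hat z$. The second is the volume bound. Splitting the entropy integral at $u=1/N$ shows that Proposition~\ref{prop:kmr} applies with $\Gamma=C\beta\log^2N\le C\sqrt{c_*}$. Take $\tau=1/4$ there. If $c_*$ is small enough, then with probability at least $1-N^{-2}$ we have $\|B\varepsilon\|_2^2\ge1/2$ for all $B\in\mathcal M$.

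Let $z\ne0$. If $\|z\|_1\le4\sqrt s\,\|B_z\|_F/c_1$, then $B_z/\|B_z\|_F\in\mathcal M$, so $c_1\|z\|_2\le\sqrt2\|B_z\varepsilon\|_2$. Otherwise $\|z\|_2\le\|B_z\|_F/c_1\le\|z\|_1/(4\sqrt s)$. In both cases \eqref{nsp} holds with $\Theta=\Psi$, $\rho\equiv1$ and $C_1=\sqrt2/c_1$. Lemma~\ref{lem:nsp} gives the theorem.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Random sampling times are enough for a $\Sigma\Delta$ quantizer to reach the Gaussian rate on sparse signals, with Fourier or circulant samples processed as they arrive. In the Fourier case the RIP approach applies after a rescaling of the columns. The rescaling reflects a real trade-off between accuracy and stability, whose exponents we have determined. The logarithmic factors in the upper and lower bounds do not match, and the lower bounds concern the greedy scheme without dither. The proof of Theorem~\ref{thm:rip} uses that a time shift acts diagonally on the Fourier basis, so it does not cover general bounded orthonormal systems in a prescribed order.

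\begin{thebibliography}{99}

\bibitem{Bourgain} J.~Bourgain. An improved estimate in the restricted isometry problem. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math.\ 2116, Springer, 2014.

\bibitem{CRT} E.~Cand\`es, J.~Romberg, and T.~Tao. Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information. \emph{IEEE Trans. Inform. Theory} 52, 2006.

\bibitem{Candy} J.~C. Candy. Decimation for sigma delta modulation. \emph{IEEE Trans. Commun.} 34, 1986.

\bibitem{DD} I.~Daubechies and R.~DeVore. Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order. \emph{Ann. of Math.} 158, 2003.

\bibitem{DGK} P.~Deift, C.~S. G\"unt\"urk, and F.~Krahmer. An optimal family of exponentially accurate one-bit sigma-delta quantization schemes. \emph{Comm. Pure Appl. Math.} 64, 2011.

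\bibitem{Donoho} D.~Donoho. Compressed sensing. \emph{IEEE Trans. Inform. Theory} 52, 2006.

\bibitem{FISW} T.~Faust, M.~Iwen, R.~Saab, and R.~Wang. On the $\ell^\infty$-norms of the singular vectors of arbitrary powers of a difference matrix with applications to sigma-delta quantization. \emph{Linear Algebra Appl.} 626, 2021.

\bibitem{FK} J.-M. Feng and F.~Krahmer. An RIP-based approach to $\Sigma\Delta$ quantization for compressed sensing. arXiv:1405.0237, 2014.

\bibitem{FKS} J.-M. Feng, F.~Krahmer, and R.~Saab. Quantized compressed sensing for partial random circulant matrices. arXiv:1702.04711, 2017.

\bibitem{FR} S.~Foucart and H.~Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem{Gunturk} C.~S. G\"unt\"urk. One-bit sigma-delta quantization with exponential accuracy. \emph{Comm. Pure Appl. Math.} 56, 2003.

\bibitem{GLPSY} C.~S. G\"unt\"urk, M.~Lammers, A.~M. Powell, R.~Saab, and \"O.~Y{\i}lmaz. Sobolev duals for random frames and $\Sigma\Delta$ quantization of compressed sensing measurements. \emph{Found. Comput. Math.} 13, 2013.

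\bibitem{HR} I.~Haviv and O.~Regev. The restricted isometry property of subsampled Fourier matrices. arXiv:1507.01768, 2015.

\bibitem{HS} T.~Huynh and R.~Saab. Fast binary embeddings, and quantized compressed sensing with structured matrices. arXiv:1801.08639, 2018.

\bibitem{KMR} F.~Krahmer, S.~Mendelson, and H.~Rauhut. Suprema of chaos processes and the restricted isometry property. \emph{Comm. Pure Appl. Math.} 67, 2014.

\bibitem{KSY} F.~Krahmer, R.~Saab, and \"O.~Y{\i}lmaz. Sigma-Delta quantization of sub-Gaussian frame expansions and its application to compressed sensing. arXiv:1306.4549, 2013.

\bibitem{RV} M.~Rudelson and R.~Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.} 61, 2008.

\bibitem{SWY} R.~Saab, R.~Wang, and \"O.~Y{\i}lmaz. Quantization of compressive samples with stable and robust recovery. arXiv:1504.00087, 2015.

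\bibitem{SS} H.~S. Shapiro and R.~A. Silverman. Alias-free sampling of random noise. \emph{J. Soc. Indust. Appl. Math.} 8, 1960.

\bibitem{Wang} R.~Wang. Sigma Delta quantization with harmonic frames and partial Fourier ensembles. arXiv:1511.05671, 2015.

\end{thebibliography}
\end{document}
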